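# Method for Estimating the Best k-Term Error and Coefficient Magnitudes of a Signal, to Any Fixed Accuracy, from O(k) Randomized Measurements

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Finding a near-optimal $k$-term representation of a signal of length $n$ takes $\Omega(k\log(n/k))$ linear measurements. This paper shows that the logarithm is paid only for locating the terms. Suppose the orthonormal dictionary is known when the measurements are chosen. At any fixed accuracy, $O(k)$ non-adaptive measurements then give the optimal $k$-term error, the $k$ largest coefficient magnitudes, and any $k$ coefficients named in advance but revealed only to the decoder. All errors are relative to the signal's own optimal error.

The number of measurements needed to estimate that error within a factor $1\pm\varepsilon$ is $k+\varepsilon^{-2}$, up to powers of $\log(1/\varepsilon)$, for all large $n$. Measurements chosen without knowledge of the dictionary need $\Omega(k\log n)$ once $n\ge Ck^3$. The schemes use exact real measurements and succeed on each signal with probability $0.9$.

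## BACKGROUND

Sparse Approximation Theory describes a signal by the decay of its sorted coefficients and by the error left after the $k$ largest are kept. These quantities say whether the signal is compressible and how many terms are worth keeping. They do not depend on which dictionary vectors carry the large coefficients.

Compressed Sensing reconstructs a signal from few linear measurements. Cormode and Muthukrishnan [1] gave a fast decoder whose error on any given signal is close to that signal's optimal $k$-term error. Their patent makes determining the norm of this optimal error a step of decoding. The cost of reconstruction at fixed accuracy is now known to be $\Theta(k\log(n/k))$ [3, 4, 5].

The usual way to determine the optimal error is to reconstruct the signal and then measure the residual. This pays for locations that were not requested. Avoiding the logarithm is not a matter of hashing into $O(k)$ buckets, because a constant fraction of the large coefficients then collide. One unresolved collision can exceed the optimal error by an arbitrary factor.

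## SUMMARY

The first method gives every coefficient a random label, stored in the low-order digits of a constant number of measurements. A large coefficient must be separated from the others with very high probability, but it also reveals many digits of its label. A small coefficient reveals few digits, but little is lost when it collides. Sketches of rapidly decreasing size exploit this balance and use $O(k)$ measurements in total.

The second method refines a constant-factor estimate of the optimal error to a $(1\pm\varepsilon)$ estimate. Up to logarithms, it adds the costs $k$ and $\varepsilon^{-2}$, which reconstruction multiplies.

## DESCRIPTION OF THE DRAWING

FIG. 1 shows one stage of the first decoder. Each stage doubles the number of label digits in use.

```
estimates for  ->  read more     ->  predict the  ->  correct with    ->  estimates for
coarse cells       label digits      fine cells       a small sketch      fine cells
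```

## DETAILED DESCRIPTION

Let $\Psi$ be an orthonormal dictionary for $\mathbb R^n$, and let $\theta=\Psi A$ be the coefficients of a signal $A$. Write $\theta^*_1\ge\theta^*_2\ge\cdots$ for their sorted magnitudes, padded with zeros. The optimal $k$-term error is
$$\sigma_k^2=\|A-R^k_{\rm opt}\|_2^2=\sum_{i>k}\theta_i^{*2}.$$
As in [1], the measurement vectors are the rows of $\Psi'=T\Psi$ for a transform matrix $T$, so the decoder receives $T\theta$.

The attributes used in [1] to compare schemes are as follows.

- The *size* is the number of rows of $T$.
- The *error guarantee* is relative to $\sigma_k$, with no assumption on the signal.
- The *reconstruction cost* is polynomial in $k/\varepsilon$, counted in real arithmetic operations, and independent of $n$.
- The *failure model* is that $T$ is random and succeeds on each fixed signal with probability at least $0.9$.
- The *transformation cost* is not optimized. Random choices are fully independent, and constants are large.

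Throughout, $k\ge1$ and $0<\varepsilon\le1/2$.

**Theorem 1 (named coefficients).** *There is a scheme of size $O(k/\varepsilon)$ with the following property. Given any set $S$ of at most $k$ indices, chosen independently of $T$, the decoder returns estimates with*
$$\sum_{i\in S}(\hat\theta_i-\theta_i)^2\le\varepsilon\sigma_k^2 .$$

**Theorem 2 (magnitudes).** *For each fixed $\gamma>0$, a scheme of size $O_\gamma(k/\varepsilon^{1+\gamma})$ returns $a_1\ge\dots\ge a_k$ with*
$$\sum_{j\le k}(a_j-\theta_j^*)^2\le\varepsilon\sigma_k^2 .$$
*The exponent in its reconstruction cost depends on $\gamma$.*

**Theorem 3 (optimal error).**

*(a) A scheme of size $O(k)+\varepsilon^{-O(1)}$ estimates all of $\sigma_0^2,\dots,\sigma_k^2$ simultaneously within a factor $1\pm\varepsilon$.*

*(b) A scheme of size $O\big(k\log^2(1/\varepsilon)+\varepsilon^{-2}\log^4(1/\varepsilon)\big)$ estimates $\sigma_k^2$ within a factor $1\pm\varepsilon$.*

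**Theorem 4 (lower bounds).** *There is a constant $C$ for which the following hold.*

*(a) If $n\ge C(k+\varepsilon^{-2})$, estimating $\sigma_k^2$ within a factor $1\pm\varepsilon$ requires size $\Omega(k+\varepsilon^{-2})$. The tasks of Theorems 1 and 2 require size $\Omega(k)$.*

*(b) Suppose $n\ge Ck^3$ and one distribution of measurement vectors must serve every dictionary. Then estimating $\sigma_k^2$ within a factor $1\pm\frac12$ requires size $\Omega(k\log n)$, even if the decoder knows the dictionary.*

Thus the dictionary transform $\Psi'=T\Psi$ saves a logarithmic factor over Gaussian projections for this task.

### Earlier analyses

A count sketch [2], followed by a norm estimate of the residual, estimates $\sigma_k$ with $O(k\varepsilon^{-2}\log n)$ measurements. Hashing first replaces $\log n$ by $\log(k/\varepsilon)$. This is the best earlier general bound known to me. Any route through a near-optimal $k$-term representation costs about $k/\varepsilon^2$ [5].

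Nakos and Song [7] obtain cheaply a value between $\Omega(\sigma_{Ck})$ and $\sigma_k$, but these can differ by any factor. Li, Lin and Woodruff [8] treat residuals of matrices and of vectors in $\ell_p$ for $p>2$. The sketches for trimmed moments in [9] need a condition on $k$ or on the signal.

Price [6] proves Theorem 1 with $\|\theta-\theta_S\|_2^2$ in place of $\sigma_k^2$. That bound is comparable only when $S$ already captures the large coefficients.

Several ingredients are borrowed:

- Reading indices from high-precision measurements appears in [10, 11].
- The rule that combines estimates across scales is a form of Lepski's method [12].
- Theorem 3(b) uses nested sampling [13], the telescoping estimator of [14], and a sampling test in the spirit of [15].
- Theorem 4(b) uses the second-moment calculation for sparse regression with unknown variance [17].

### Three tools

For a vector $x$, define the *soft count*
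$$G_x(t)=\sum_i\min(1,x_i^2/t^2),$$
with $G_x(0)$ the number of nonzero entries. It is continuous and nonincreasing on $[0,\infty)$. Write $G=G_\theta$. The quantity $t^2G(t)$ is the ideal risk of Donoho and Johnstone [16]. Directly from the definition,
$$t^2(G(t)-j)=\sum_{i>j}\min(\theta_i^{*2},t^2)-\sum_{i\le j}(t^2-\theta_i^{*2})_+\ \le\ \sigma_j^2. \tag{1}$$

A *count sketch* of width $w$ and odd depth $\rho$ hashes the coordinates, with random signs, into $w$ sums, and does so $\rho$ times independently. It estimates a coordinate by the median of its sign-corrected sums.

**Lemma 1** [2]. *If $G_x(t)\le w/16$, each coordinate is estimated within $t$, except with probability $2^{-\rho}$.*

*Proof.* Use a union bound for collisions with entries larger than $t$, and Chebyshev's inequality for the rest. One repetition fails with probability at most $G_x(t)/w$. Half of the repetitions fail with probability at most $2^\rho16^{-\rho/2}$. ∎

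**Lemma 2.** *Let $\|z\|_\infty\le\tau$ and $\|z\|_2^2\le K\tau^2$. Hash the indices uniformly into $M$ cells, and put $N_c=\sum_{i\in c}h_iu_iz_i$. Here $|u_i|\le1$, and the random signs $h_i$ are independent of the hashing and of the $u_i$. Then:*

- *the expected number of cells with $|N_c|>2\tau$ is at most $K^2/M$;*
- *the cell of a fixed index is among them with probability at most $K/M$.*

*Proof.* Assume $\tau>0$. The second statement is Chebyshev's inequality applied to the other indices in the cell.

For the first, put $Q_c=\sum_{i\in c}z_i^2$ and $D_c=\sum_{i\ne j\in c}z_i^2z_j^2$. Let $X_c$ be the off-diagonal part of $N_c^2$. If $|N_c|>2\tau$, then $Q_c>2\tau^2$ or $X_c>2\tau^2$. The former implies $D_c\ge Q_c(Q_c-\tau^2)>2\tau^4$. The latter has probability at most $D_c/(2\tau^4)$ over the signs, since $\mathbb E_hX_c^2\le2D_c$. Finally, $\mathbb E\sum_cD_c\le K^2\tau^4/M$. ∎

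**Lemma 3.** *For $N\ge1$ and $0<\eta\le1/2$, $O(\eta^{-10})$ measurements give a continuous nonincreasing function $\hat G$, tending to $0$, such that with probability $0.99$,*
$$|\hat G(t)-\min(G(t),N)|\le\eta N\quad\text{for all }t\ge0.$$

*Proof.* Put $\beta=(\eta/16)^4$ and $q=\beta/N$. Sample each index with probability $q$, and let $Y$ be the sum of the sampled coefficients with random signs. Put $f_t(y)=\min(1,y^2/t^2)$.

Suppose $t>0$ and $G(t)\le N$, and rescale so that $t=1$. Call a coefficient large if its magnitude exceeds $\beta^{1/8}$. Let $J$ count the sampled large coefficients, and let $U$ be the signed sum of the other sampled coefficients. These variables are independent, and
$$\mathbb EJ\le\beta^{3/4},\qquad \mathbb EJ(J-1)\le\beta^{3/2},\qquad \mathbb EU^2\le\beta,\qquad \mathbb EU^4\le3\beta^2+\beta^{5/4}.$$

Let $V$ be $U^2$ plus the sum of $f_1(\theta_i)$ over the sampled large coefficients. Then $\mathbb EV=qG(1)$. The difference $|f_1(Y)-V|$ is at most $U^4$ if $J=0$, at most $2|U|+U^2$ if $J=1$, and at most $J(J-1)+U^2$ otherwise. Its expectation is therefore at most $8\beta^{5/4}$. Hence
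$$|q^{-1}\mathbb Ef_t(Y)-G(t)|\le\eta N/2 .$$
If instead $G(t)>N$, comparison with a point where $G=N$ gives $q^{-1}\mathbb Ef_t(Y)\ge N-\eta N/2$.

Take $\lceil16/(\beta\eta)^2\rceil$ independent copies of $Y$. By the Dvoretzky–Kiefer–Wolfowitz inequality, with probability $0.99$ the empirical distribution function of $|Y|$ is uniformly accurate to $\beta\eta/2$. Each $f_t$ is an average of threshold indicators, so its empirical mean has the same accuracy. Let $\hat G(t)$ be this mean divided by $q$ and capped at $N$. The case $t=0$ follows by continuity. ∎

Given an integer $K\ge4k$, apply Lemma 3 with $N=K$ and $\eta=1/8$. Let $\tau$ be the least $t$ with $\hat G(t)\le3K/4$. Then $G(\tau)\le K$, and $G(\tau)\ge K/2$ unless $\tau=0$. By (1),
$$G(\tau)\le K,\qquad K\tau^2\le4\sigma_k^2. \tag{2}$$
This costs $O(1)$ measurements. They are independent of the construction below, so $\tau$ is treated as fixed.

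### Defining the transform matrix

Fix an integer $p\ge2$ and put $d=12p+4$. Let $b_0$ be a sufficiently large constant depending on $p$, and set
$$b_r=2^rb_0,\qquad W_r=2^{b_r},\qquad \tau_r=W_r^6\,\tau .$$
Let $L$ be the least $r\ge1$ with $W_r\ge K$. Each index $i$ receives three independent random objects.

*Macroseparation.* It receives a uniform bucket $g(i)\in[K]$.

*Microseparation.* It receives $d$ uniform bit strings $\omega_{i,1},\dots,\omega_{i,d}$ of length $b_L$. Its label $u_i\in\mathbb R^{d+1}$ has components
$$u_{i,0}=1,\qquad u_{i,a}=\sum_j\omega_{i,a}(j)\,4^{-j}\in[0,1/3]\quad(1\le a\le d).$$

*Estimation.* It receives a uniform sign $h_i$.

The *cell* $c_r(i)$ at level $r$ consists of $g(i)$ and the first $b_r$ bits of each string. There are $M_r=KW_r^d$ cells at level $r$. They form a forest in which each cell is a child of the coarser cell containing it. Define
$$Z^r_c=\sum_{i:\,c_r(i)=c}h_i\theta_iu_i\in\mathbb R^{d+1}.$$

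The matrix $T$ measures $Z^0$ in full. For $1\le r\le L$, it takes an independent count sketch of each component of $Z^r$, with width $\lceil K/W_r\rceil$ and depth $2db_r+1$. It does not depend on $\tau$. Its size is
$$(d+1)\Big(KW_0^d+\sum_{r=1}^L\lceil K/W_r\rceil(2db_r+1)\Big)=O_p(K),$$
because $\sum_rb_r/W_r$ converges and $\sum_{r\le L}b_r=O_p(\log 2K)$. The total number of cells is polynomial in $K$.

### The decoding procedure

**Cell estimates.** Put $\hat Z^0=Z^0$. For $r=1,\dots,L$, proceed as follows.

1. Keep the $2K$ cells $c$ with the largest $\|\hat Z_c^{r-1}\|_\infty$.
2. For each kept cell, divide components $1,\dots,d$ by component $0$, and round each ratio to the nearest possible label value. Bits $b_{r-1}+1,\dots,b_r$ of the results name a child of $c$. If component $0$ vanishes, use any child.
3. Place $\hat Z_c^{r-1}$ at that child. With zeros elsewhere, this gives a prediction $P^r$.
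4. Subtract the sketch of $P^r$ from the sketch of $Z^r$. Estimate every cell of $Z^r-P^r$, and add $P^r$ to obtain $\hat Z^r$.

**Values.** Let $c$ be a cell of level $r$. For $j\le r$, let $e_j$ be component $0$ of $\hat Z^j$ at the level-$j$ cell containing $c$. Start from $v_L=e_L$ if $r=L$, and from $v_{r+1}=0$ otherwise. For decreasing $j$, let $v_j$ be the point of
$$[v_{j+1}-2\tau_{j+1},\ v_{j+1}+2\tau_{j+1}]$$
nearest to $e_j$. Put $\operatorname{val}(c)=v_0$.

**Outputs.** For a named index $i$, return $\hat\theta_i=h_i\operatorname{val}(c_L(i))$.

Call a level-$r$ cell *active* if component $0$ of its estimate exceeds $\tau_r$ in magnitude. Call it *terminal* if it is active and has no active proper descendant. Let $a$ be the decreasing list of $|\operatorname{val}(c)|$ over terminal cells, padded with zeros.

**Proposition 4.** *Suppose $G(\tau)\le K$, and fix $S$ with $|S|\le K$. With probability $0.98$,*
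$$\sum_{i\in S}(\hat\theta_i-\theta_i)^2\le C_p|S|\tau^2,\qquad \|a-\theta^*\|_p\le C_pK^{1/p}\tau .$$

*Proof.* Call $H=\{i:|\theta_i|>\tau\}$ the head. Then $|H|\le K$, and the remaining coefficients satisfy the hypotheses of Lemma 2. Write $Z^r=Y^r+N^r$ for the contributions of the head and of the rest.

A level-$r$ cell is *bad* if $\|\hat Z_c^r-Y_c^r\|_\infty>\tau_r$. Let $\beta_r$ count the bad cells. Let $\kappa_r$ count the head indices that share their level-$r$ cell with another head index. Level $r$ is *clean for $i$* if $c_r(i)$ is not bad and contains no head index other than possibly $i$.

For $r<L$, let $\mathcal E_r$ be the event
$$\beta_r+\kappa_r\le K/W_r^3,\qquad \|N^{r+1}\|_2^2\le W_{r+1}K\tau^2 .$$
Put $\mathcal F_r=\bigcap_{j<r}\mathcal E_j$, with $\mathcal F_0$ the whole space.

*Step 1: the prediction leaves a small soft count.* Assume $\mathcal F_r$ with $r\ge1$, and write $W=W_r$ and $\tau'=\tau_{r-1}$. Call a cell of level $r-1$ exceptional if it is bad or contains at least two head indices. Below exceptional cells, $Y^r-P^r$ has at most
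$$2(\beta_{r-1}+\kappa_{r-1})\le2K/W^{3/2}$$
nonzero entries.

Now take a non-exceptional cell. Suppose first that it contains a head index with $|\theta_i|>5W^2\tau'$. Its estimate has norm greater than $\tau'$. At most $K+\beta_{r-1}\le2K$ cells have this property, so it is kept. Each of its ratios differs from the true label value by at most
$$\frac{(4/3)\tau'}{|\theta_i|-\tau'}<\frac1{3W^2}.$$
Label values that differ within their first $b_r$ bits are at least $2/(3W^2)$ apart. The correct child is therefore chosen, and the error there is at most $\tau'$.

In every other non-exceptional cell, the entries of $Y^r-P^r$ below it are at most $6W^2\tau'$.

At most $3K$ cells of $Y^r-P^r$ are nonzero. Hence, after removing the exceptional entries counted above, each component of $Z^r-P^r$ has Euclidean norm at most
$$6\sqrt{3K}\,W^2\tau'+\sqrt{WK}\,\tau\le12\sqrt K\,W^2\tau'.$$
Since $\tau_r=W^3\tau'$, its soft count at $\tau_r/2$ is at most
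$$2K/W^{3/2}+576K/W^2\le K/(16W).$$
If $\tau=0$, only the exceptional entries are present, and the same bound holds.

*Step 2: failures are rare.* The level-$r$ sketch is independent of the buckets, labels, signs and earlier sketches. By Step 1 and Lemma 1, on $\mathcal F_r$ each cell satisfies $\|\hat Z_c^r-Z_c^r\|_\infty\le\tau_r/2$, except with conditional probability $(d+1)W_r^{-2d}$. At level $0$ there is no such error. A cell satisfying this bound can be bad only if $\|N_c^r\|_\infty>2\tau$.

Lemma 2 and the collision probability $1/M_r$ now give
$$\mathbb E[(\beta_r+\kappa_r)1_{\mathcal F_r}]\le(2d+3)KW_r^{-d}, \tag{3}$$
$$\Pr[\mathcal F_r\text{ and level }r\text{ is not clean for }i]\le(2d+3)W_r^{-d} \tag{4}$$
for each fixed $i$. Also $\mathbb E\|N^{r+1}\|_2^2\le(d+1)K\tau^2$. By Markov's inequality,
$$\Pr[\mathcal F_r\setminus\mathcal E_r]\le(2d+3)W_r^{3-d}+(d+1)/W_{r+1}.$$

Let $\mathcal F$ be the event that $\mathcal F_L$ holds, $\beta_L=0$, and level $L$ is clean for every index in $H\cup S$. Since $W_L\ge K$, a large enough $b_0$ gives $\Pr[\mathcal F]\ge0.99$.

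On $\mathcal F$, for $i\in H\cup S$, let $\ell(i)$ be the least level such that all levels from $\ell(i)$ to $L$ are clean for $i$. We have $\tau_{r+1}=W_r^{12}\tau$, and $\sum_rW_r^{12p-d}$ converges. Thus (3) and (4) imply
$$\mathbb E[\tau_{\ell(i)}^{\,p}1_{\mathcal F}]=O_p(\tau^p),\qquad \mathbb E\Big[1_{\mathcal F}\sum_{r<L}\beta_r\tau_{r+1}^p\Big]=O_p(K\tau^p). \tag{5}$$
The first bound also holds with exponent $2$.

*Step 3: named coefficients.* Work on $\mathcal F$. Put $X_i=h_i\theta_i$ for $i\in H$, and $X_i=0$ otherwise. At a clean level $j$, we have $|e_j-X_i|\le\tau_j$. If also $|v_{j+1}-X_i|\le2\tau_{j+1}$, the interval defining $v_j$ contains $X_i$, so $|v_j-X_i|\le\tau_j$.

Induction from $L$ down to $\ell=\ell(i)$ gives $|v_\ell-X_i|\le\tau_\ell$. The remaining steps move the value by at most $\sum_{j<\ell}2\tau_{j+1}\le4\tau_\ell$. Hence $|\hat\theta_i-\theta_i|\le6\tau_{\ell(i)}$.

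*Step 4: magnitudes.* Terminal cells are disjoint. Pair each terminal cell that contains head indices with one of them. Pair the remaining terminal cells and head indices with zeros. There are three kinds of pair.

(i) *A terminal cell $c$ of level $r$, paired with $i$.* If $r=L$, Step 3 applies. If $r<L$ and $\ell(i)\le r+1$, then $c_{r+1}(i)$ is clean and inactive. So $|X_i|\le2\tau_{r+1}$, and the induction of Step 3 starts from $v_{r+1}=0$. If $\ell(i)>r+1$, then $c_{\ell(i)}(i)$ is clean and inactive. So $|X_i|\le2\tau_{\ell(i)}$, while $|\operatorname{val}(c)|\le4\tau_{r+1}$. In all cases, $|\operatorname{val}(c)-X_i|\le6\tau_{\ell(i)}$.

(ii) *A terminal cell of level $r$ with no head index.* It is bad, so $r<L$ and its value is at most $4\tau_{r+1}$ in magnitude.

(iii) *A head index $i$ paired with zero.* If $|\theta_i|\le2\tau_{\ell(i)}$, this bound suffices. Otherwise $c_{\ell(i)}(i)$ is active. Let $r\ge\ell(i)$ be the last level at which $c_r(i)$ is active. This cell contains no other head index, so it is not terminal, for otherwise it would be paired with $i$.

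It therefore has a terminal descendant $c'$ at a level $r'>r$. This descendant contains no head index and is bad. Since $c_{r+1}(i)$ is clean and inactive, $|\theta_i|\le2\tau_{r+1}\le2\tau_{r'}$. Charge $i$ to $c'$. No cell is charged twice, because the ancestors of $c'$ are nested and each charging ancestor contains exactly one head index.

Sorting does not increase $\ell_p$ distance. The coefficients outside $H$ have $p$th powers summing to at most $K\tau^p$. Consequently
$$\|a-\theta^*\|_p^p=O_p\Big(K\tau^p+\sum_{i\in H}\tau_{\ell(i)}^p+\sum_{r<L}\beta_r\tau_{r+1}^p\Big).$$
Both conclusions now follow from (5) and Markov's inequality. ∎

**Proof of Theorems 1 and 2.** By (2) and Proposition 4 with $p=2$, the squared error on $S$ is $O((k/K)\sigma_k^2)$. Taking $K$ a large multiple of $k/\varepsilon$ proves Theorem 1.

For general $p$, Hölder's inequality gives
$$\sum_{j\le k}(a_j-\theta_j^*)^2\le k^{1-2/p}\|a-\theta^*\|_p^2=O_p\big((k/K)^{1-2/p}\sigma_k^2\big).$$
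Choose $p>2$ with $p/(p-2)\le1+\gamma$, and take $K$ a large multiple of $k\varepsilon^{-p/(p-2)}$. ∎

### Determining the norm of the error

It suffices to obtain relative error $O(\varepsilon)$ for $\varepsilon\le1/10$. Write $\sigma=\sigma_k$.

**A constant-factor estimate.** Use Proposition 4 with $p=4$ and $K=4k$, and put
$$\tilde\sigma=\Big(\sum_{k<j\le K}a_j^2\Big)^{1/2}+(C_4+1)\sqrt K\,\tau .$$
The first $K$ entries of $a-\theta^*$ have Euclidean norm at most $C_4\sqrt K\tau$. By (2), $\sigma_K\le\sqrt K\tau\le2\sigma$. Thus $O(k)$ measurements give, with probability $0.97$,
$$\sigma\le\tilde\sigma=O(\sigma),\qquad \|a-\theta^*\|_4^4=O(\sigma^4/k). \tag{6}$$
If $\tilde\sigma=0$, then $a=\theta^*$ and every $\sigma_j$ is known exactly. Assume otherwise, and put $t_0=\tilde\sigma\sqrt{\varepsilon/k}$.

**Proof of Theorem 3(a).** Put $t_1=\tilde\sigma/(\varepsilon^2\sqrt k)$. For $j\le k$, split $\sigma_j^2=U_j+V_j$, where
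$$U_j=\sum_{i>j}\min(\theta_i^{*2},t_1^2),\qquad V_j=\sum_{i>j}(\theta_i^{*2}-t_1^2)_+ .$$

Estimate $V_j$ by substituting $a_i$ for $\theta_i^*$, and let $\Delta_i=|a_i-\theta_i^*|$. If $\theta_i^*\ge t_1/2$, term $i$ changes by at most
$$2\theta_i^*\Delta_i+\Delta_i^2\le\varepsilon\theta_i^{*2}+2\Delta_i^2/\varepsilon\le2\varepsilon\theta_i^{*2}+\frac{4\Delta_i^4}{\varepsilon^3t_1^2}.$$
Otherwise it changes only if $a_i>t_1$. Then $\Delta_i>t_1/2$ and $a_i\le2\Delta_i$, so the change is at most $16\Delta_i^4/t_1^2$. By (6), the total error is $O(\varepsilon\sigma_j^2)$.

By (1), $U_j=\max_{t\le t_1}t^2(G(t)-j)$, the maximum being attained at $\min(t_1,\theta_{j+1}^*)$. Since $t^2G(t)$ is nondecreasing, restricting to $t\ge t_0$ loses at most $kt_0^2=\varepsilon\tilde\sigma^2$. On that range, $G(t)\le2k/\varepsilon$.

Apply Lemma 3 with $N=2k/\varepsilon$ and $\eta=\varepsilon^6$. Replacing $G$ by $\hat G$ changes the restricted maximum by at most $t_1^2\eta N=2\varepsilon\tilde\sigma^2$. All these bounds hold for every $j\le k$ at once. The size is $O(k+\varepsilon^{-60})$. ∎

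**Proof of Theorem 3(b).** Part (a) suffices if $k\ge\varepsilon^{-60}$. Assume otherwise, so that $\log(k/\varepsilon)=O(\log(1/\varepsilon))$.

*Step 1: shorten the signal.* Put $K=k+\lceil k/\varepsilon^2\rceil$. Hash $\theta$ with random signs into $M=\lceil10^4K^2/\varepsilon^2\rceil$ cells. Let $z$ be $\theta$ without its $K$ largest entries, and let $N$ be the hashed image of $z$. Then $\|z\|_\infty\le\varepsilon\sigma/\sqrt k$ and $\|z\|_2\le\sigma$. With probability $0.99$, all of the following hold:

- The $K$ largest entries occupy distinct cells.
- $\|N\|_\infty\le2\varepsilon\sigma/\sqrt k$, by Lemma 2.
- $\big|\|N\|_2^2-\|z\|_2^2\big|\le\varepsilon\sigma^2$, since the variance is at most $2\sigma^4/M$.
- The energy of $N$ in those $K$ cells is at most $\varepsilon^2\sigma^2$, since its mean is at most $K\sigma^2/M$.

Erasing $N$ in those cells changes the optimal $k$-term error norm by at most $\varepsilon\sigma$. After the erasure, the total energy is within $2\varepsilon\sigma^2$ of that of $\theta$. The energy of the top $k$ entries is within $4\varepsilon^2\sigma^2$ of that of $\theta$. So hashing changes $\sigma^2$ by a factor $1\pm O(\varepsilon)$.

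From now on, $\theta$ denotes the hashed vector, and $\tilde\sigma$ is computed for it. Put
$$\lambda=\lceil\log_2(1000M)\rceil,\qquad B=k+\lceil\lambda^2/\varepsilon^2\rceil,\qquad \delta_s=\tilde\sigma\,2^{-s/2}/\sqrt B .$$

*Step 2: nested samples.* A *ladder* consists of sets $[M]=I_0\supseteq I_1\supseteq\cdots$, in which each index survives each step independently with probability $1/2$. For $s<\lambda$, it measures an independent count sketch of $\theta_{I_s}$, with width $64B$ and depth $2\lambda+1$.

By (1), the soft count of $\theta_{I_s}$ at $\delta_s$ has mean $2^{-s}G(\delta_s)\le2B$. By Chernoff's bound it exceeds $4B$ with probability at most $e^{-2B/3}$. Lemma 1 then shows that, with probability $0.99$, $I_\lambda$ is empty and the estimated magnitudes $m_s(i)$ satisfy
$$\big|m_s(i)-|\theta_i|\big|\le\delta_s\qquad(s<\lambda,\ i\in I_s). \tag{7}$$
Take two independent ladders.

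*Step 3: the first ladder selects a cutoff.* Call $(i,s)$ a *witness* if $i\in I_s$ and $m_s(i)\ge30\tilde\sigma2^{-s/2}$. Let $t'$ be $1-\varepsilon$ times the smallest $m_s(i)$ over witnesses, or $\infty$ if there are none. By (7), a witness has $\big|m_s(i)-|\theta_i|\big|\le\varepsilon m_s(i)/30$.

For $c>0$, consider the event that $i\in I_s$ for some $s$ with $|\theta_i|\ge c\tilde\sigma2^{-s/2}$. Its probability lies between
$$\min\Big(1,\frac{\theta_i^2}{2c^2\tilde\sigma^2}\Big)\quad\text{and}\quad\frac{\theta_i^2}{c^2\tilde\sigma^2}.$$

Take $c=29$. Except with probability $1/841$, no index outside the top $k$ is a witness. Then $t'\ge(1-2\varepsilon)\theta^*_{k+1}$.

Next list the indices by increasing magnitude, and consider the shortest initial segment with energy at least $15000\,\tilde\sigma^2$. Taking $c=31$ shows that it contains a witness $i$, except with probability $e^{-7}$. Then $t'\le|\theta_i|$, so the coefficients smaller than $t'$ have energy at most $15000\,\tilde\sigma^2$. If there is no such segment, this bound is automatic.

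Put $t_1=\max(t_0,\min(\tilde\sigma,t'))$ and
$$J=\{i:|\theta_i|<t_1\text{ or }|\theta_i|\le3\delta_0\}.$$
Coefficients of magnitude at most $t$ have energy at most $\sigma^2+kt^2$. Applying this at $t_0$ and at $3\delta_0$ gives
$$\|\theta_J\|_2^2=O(\tilde\sigma^2). \tag{8}$$

Let $\mathcal T$ consist of the numbers $t_0(1+\varepsilon)^j\le t_1$, for $j\ge0$. It has at most $2^\lambda$ elements. Write $F(t)=t^2G(t)$. Then
$$\max_{t\in\mathcal T}\big(F(t)-kt^2\big)=(1\pm O(\varepsilon))\sigma^2. \tag{9}$$
The upper bound is (1). For the lower bound, note that $t_1\ge(1-2\varepsilon)\theta^*_{k+1}$. If $(1-2\varepsilon)\theta^*_{k+1}\ge t_0$, use (1) at a grid point between $(1-3\varepsilon)\theta^*_{k+1}$ and $\theta^*_{k+1}$. Otherwise use (1) at $t_0$.

*Step 4: the second ladder estimates $F$.* Fix $t\in\mathcal T$ and put $f(i)=\min(\theta_i^2,t^2)$. For $i\in I_s$, define
$$f_s(i)=\begin{cases}0,&m_s(i)\le2\delta_s,\\ \min\big((m_s(i)+\delta_s)^2,t^2\big),&\text{otherwise.}\end{cases}$$
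Under (7),
$$|f_s(i)-f(i)|\le8\delta_s|\theta_i|\,1[i\in J]. \tag{10}$$
Indeed, in the first case $|\theta_i|\le3\delta_s$. In the second, $\delta_s<|\theta_i|\le m_s(i)+\delta_s\le|\theta_i|+2\delta_s$, and the error vanishes if $|\theta_i|\ge t$.

For $i\in I_s$, let $\xi_{s,i}=-1$ if $i\in I_{s+1}$, and $\xi_{s,i}=1$ otherwise. Set
$$\hat F(t)=\sum_{s<\lambda}2^s\sum_{i\in I_s}\xi_{s,i}f_s(i).$$
An index whose last level is $s$ has total weight $2^s-\sum_{j<s}2^j=1$. So when $I_\lambda$ is empty,
$$\hat F(t)-F(t)=\sum_{s<\lambda}\sum_{i\in I_s}2^s\big(f_s(i)-f(i)\big)\xi_{s,i}.$$

Condition on the sketch matrices and reveal the samples in order. The coefficients at level $s$ are determined before the fair signs $\xi_{s,i}$ are drawn, so the right side is a martingale. By (10), its squared coefficients sum to at most
$$\frac{64\tilde\sigma^2}{B}\sum_{s<\lambda}2^s\sum_{i\in I_s\cap J}\theta_i^2 .$$
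This expression does not depend on $t$. By (8) and Markov's inequality, with probability $0.99$ it is at most some $v=O(\lambda\tilde\sigma^4/B)=O(\varepsilon^2\tilde\sigma^4/\lambda)$.

For predictable coefficients $c_j$ and fair signs $\xi_j$, the exponential supermartingale gives
$$\Pr\Big[\Big|\sum c_j\xi_j\Big|\ge u,\ \sum c_j^2\le v\Big]\le2e^{-u^2/(2v)}.$$
Take $u$ a large multiple of $\varepsilon\tilde\sigma^2$ and use a union bound over $\mathcal T$. Except with further probability $0.01$, $|\hat F(t)-F(t)|=O(\varepsilon\sigma^2)$ throughout $\mathcal T$.

Return $\max_{t\in\mathcal T}(\hat F(t)-kt^2)$. By (9), it has relative error $O(\varepsilon)$. The failure probabilities sum to less than $0.1$. The size is $O(B\lambda^2)=O(k\lambda^2+\varepsilon^{-2}\lambda^4)$, with $\lambda=O(\log(1/\varepsilon))$. ∎

### Lower bounds on the size

**Proof of Theorem 4(a).** Fix a matrix with $m$ rows. Row operations do not change the information in the measurements, so rows may be orthonormalized. In each comparison below, a successful scheme distinguishes two signal distributions. The total variation distance between their measurements must therefore be $\Omega(1)$.

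First let $\theta$ be standard Gaussian on $k+1$ fixed coordinates. Compare it with the same vector with one random coordinate set to zero. Then $\sigma_k>0$ in the first case and $\sigma_k=0$ in the second. Restrict the matrix to these coordinates and orthonormalize, obtaining columns $t_i$ with $\sum\|t_i\|_2^2\le m$. Zeroing coordinate $i$ changes the law of the measurements from $N(0,I)$ to $N(0,I-t_it_i^{\mathsf T})$. The distance is $O(\|t_i\|_2^2)$, which averages to $O(m/k)$. Hence $m=\Omega(k)$.

The same argument on $k$ coordinates applies to Theorems 1 and 2, whose outputs must then be exact.

Next compare $\theta\sim N(0,I_n)$ with $(1+10\varepsilon)\theta$. The function $\sigma_k$ is 1-Lipschitz and has median $\Omega(\sqrt n)$. By Gaussian concentration, it lies within a factor $1\pm\varepsilon/10$ of its median with probability $0.99$. So the scheme distinguishes the two cases. Their measurements have distance $O(\varepsilon\sqrt m)$, which gives $m=\Omega(\varepsilon^{-2})$. ∎

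**Proof of Theorem 4(b).** Suppose $m\le\frac16k\log_{10}n$. Choose $\Psi$ uniformly at random. In coefficient space, the measured subspace is then uniform. The experiment is therefore equivalent to observing $(X,X\theta)$ for a standard Gaussian $m\times n$ matrix $X$.

Use two blocks of $n'=\lfloor n/2\rfloor$ coordinates. Let $g\sim N(0,I_{n'}/n')$, and let $v$ have $k$ entries equal to $k^{-1/2}$ at random positions. Compare
$$\theta=(0,g)\qquad\text{and}\qquad\theta=(\sqrt{0.9}\,v,\ \sqrt{0.1}\,g).$$
With probability $0.99$, $\sigma_k^2\ge0.9$ in the first case and $\sigma_k^2\le0.11$ in the second. A successful scheme distinguishes them.

Given the second block $X_2$, the vector $X_2g$ has covariance $X_2X_2^{\mathsf T}/n'$. Replacing it by an independent standard Gaussian vector changes either law by
$$O\big(\mathbb E\|X_2X_2^{\mathsf T}/n'-I\|_F\big)=O(m/\sqrt n).$$

After this replacement, the measurements are independent of $X$ in the first case. Let $v'$ be an independent copy of $v$. Mehler's formula, applied to each row as in [17], gives
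$$1+\chi^2=\mathbb E\,(1-0.9\langle v,v'\rangle)^{-m}\le\mathbb E\,10^{m\langle v,v'\rangle}\le\Big(1+\frac{k}{n'}\,10^{m/k}\Big)^k .$$
The last step bounds the hypergeometric overlap of the supports by a binomial one. Since $10^{m/k}\le n^{1/6}$ and $n\ge Ck^3$, both $\chi^2$ and $m/\sqrt n$ are arbitrarily small for large $C$. The two cases cannot be distinguished, a contradiction. ∎

## What is claimed is:

For a known orthonormal dictionary, exact real measurements, and success probability $0.9$ on each signal:

1. At fixed accuracy, $O(k)$ measurements give any $k$ independently named coefficients, the $k$ largest magnitudes, and the errors $\sigma_0,\dots,\sigma_k$. This order is optimal.
2. For $n\ge C(k+\varepsilon^{-2})$, estimating $\sigma_k^2$ within a factor $1\pm\varepsilon$ takes $k+\varepsilon^{-2}$ measurements, up to a factor $O(\log^4(1/\varepsilon))$. The exact power of the logarithm is left open.
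3. For $n\ge Ck^3$, measurements that do not depend on the dictionary need $\Omega(k\log n)$ to estimate $\sigma_k^2$ within a factor $1\pm\frac12$.

## References Cited

[1] G. Cormode and S. Muthukrishnan. U.S. Patent 7,584,396, 2009; and Combinatorial algorithms for compressed sensing, SIROCCO 2006.

[2] M. Charikar, K. Chen and M. Farach-Colton. Finding frequent items in data streams. ICALP 2002.

[3] A. Gilbert, Y. Li, E. Porat and M. Strauss. Approximate sparse recovery: optimizing time and measurements. STOC 2010.

[4] K. Do Ba, P. Indyk, E. Price and D. Woodruff. Lower bounds for sparse recovery. SODA 2010.

[5] E. Price and D. Woodruff. (1+ε)-approximate sparse recovery. FOCS 2011.

[6] E. Price. Efficient sketches for the set query problem. SODA 2011.

[7] V. Nakos and Z. Song. Stronger L2/L2 compressed sensing; without iterating. STOC 2019.

[8] Y. Li, H. Lin and D. Woodruff. Optimal sketching for residual error estimation for matrix and vector norms. ICLR 2024.

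[9] H. Lin, H.-A. Nguyen, W. Swartworth and D. Woodruff. On sketching trimmed statistics. Preprint, 2025.

[10] M. Bakshi, S. Jaggi, S. Cai and M. Chen. SHO-FA: robust compressive sensing with order-optimal complexity, measurements, and bits. arXiv:1207.2335.

[11] E. Price and D. Woodruff. Applications of the Shannon–Hartley theorem to data streams and sparse recovery. ISIT 2012.

[12] O. Lepski. On a problem of adaptive estimation in Gaussian white noise. Theory Probab. Appl. 35, 1990.

[13] P. Indyk and D. Woodruff. Optimal approximations of the frequency moments of data streams. STOC 2005.

[14] V. Braverman and R. Ostrovsky. Recursive sketching for frequency moments. Preprint, 2010.

[15] A. Andoni, R. Krauthgamer and K. Onak. Streaming algorithms via precision sampling. FOCS 2011.

[16] D. Donoho and I. Johnstone. Ideal spatial adaptation by wavelet shrinkage. Biometrika 81, 1994.

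[17] Y. Ingster, A. Tsybakov and N. Verzelen. Detection boundary in sparse regression. Electron. J. Stat. 4, 2010; and N. Verzelen, Minimax risks for sparse regressions, Electron. J. Stat. 6, 2012.
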